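# The Minimax Regret of Channel-State Clustering and Rate Learning for Cellular Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal regret in the scheduling model of Tariq et al. In this model a base station uses noisy success/failure notifications to learn a partition of the channel states into $K$ classes, together with each class's largest feasible rate in $D$ directions. The known regret bound is $\mathcal O(T^{2/3}\log T)$, and whether $\mathcal O(\sqrt T)$ is attainable was left open. For classifiers of VC dimension $V$ and notification error rate $\rho$, we show that the minimax regret over long horizons has order $\sqrt{VT\,(1+\log T/\log(1/\rho))}$. The optimal rate is therefore $\sqrt{T\log T}$ at every fixed positive error rate, and $\sqrt T$ without noise. The parameters $K$ and $D$ enter only through an additive term that does not grow with $T$. Our algorithm needs neither the horizon nor any separation between the capacity regions.**

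***Index Terms*—Wireless Scheduling, Bandit Algorithms, Capacity Region, Minimax Regret, Noisy Binary Search**

## I. Introduction

A multiuser scheduler relies on a map from channel states to feasible rates. The right map depends on the deployment, so it is natural to learn it from packet acknowledgements. This learning has a cost. A rate that is too high loses the packet, while a rate that is too low succeeds and gives no sign that more was available.

Tariq et al. [1], [2] model this problem by assuming that the channel states fall into $K$ unknown classes, each with an unknown capacity region. The classes are described by binary classifiers from a known family of VC dimension $V$. Their main theorem [1, Theorem 1] gives an epoch-greedy policy whose regret, with probability $1-\mathcal O(KD\delta)$, is

$$\mathcal O\Big(T^{2/3}\log(1/\delta)\,\big(D\log T+K+\sqrt V\big)\Big).\tag{1}$$

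They leave open whether regret $\mathcal O(\sqrt T)$ is possible.

**Main Contributions:** We settle this question with matching upper and lower bounds.

(i) We give a policy with regret $\mathcal O(\sqrt{T(V\log T+\log(1/\delta))})$ plus a term independent of $T$ (Theorem 1). Compared with (1), the exponent drops to $1/2$, and $K$ and $D$ leave the leading term. For $T\ge V^2$, the factor $\log T$ improves to $1+\log T/\log(1/\rho)$.

(ii) We prove a lower bound of the same order in $V$, $T$ and $\rho$, on instances that satisfy every assumption of [1] (Theorem 2). In particular, no policy guarantees regret $\mathcal O(\sqrt T)$ at a fixed $\rho>0$. For balanced classes, the additive term is also necessary up to logarithms (Theorem 3).

(iii) We weaken the assumptions. Our policy does not need separated capacity regions, and it tolerates any $\rho<1/2$ in place of $\rho<1/8$. The lower bound on class probabilities can be dropped too, at the price of replacing $V$ by $V+KD$.

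The main difficulty in (i) is that the table of $KD$ boundary rates carries about $KD\log T$ bits. A direct analysis puts this quantity under the square root. We show that a short warm-up removes it, although the partition is still unknown at that point and different classes may share most of their rates.

These results concern regret. Our policy enumerates labelings of a sample and is more expensive to run than the policy of [1] (Remark 1). We report no simulations.

## II. Related Work

The closest work is [1] and its conference version [2], which adapt the epoch-greedy method of [3]. We know of no later improvement of (1), and of no earlier lower bound for this model.

With two known nested regions, the problem becomes a noisy form of *apple tasting* [4], in which only one of two actions reveals the label. Helmbold, Littlestone and Long [4] obtain square-root bounds by exploring at random and by trading one type of mistake against the other. We use both ideas. Raman et al. [5] characterize the rates for adversarial instances through Littlestone-type dimensions, which can be infinite when $V$ is finite. Devale, Phillips and Ramaswami [6] let the learner choose the order of the instances. They obtain the worst-case rate $\sqrt{VT}$ for a fixed noiseless target, and the same rate up to logarithms in the agnostic case. These problems have two actions and no boundary rates to learn.

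Choosing a rate below an unknown boundary resembles posting a price [7]. Liu, Paes Leme and Schneider [8] treat the pricing loss for linear valuations. For the absolute loss they treat general function classes and noisy feedback, using randomly perturbed medians. Our warm-up uses their device. The multiplicative update and its supermartingale come from noisy binary search [9], [10].

Massart and Nédélec [11] prove fast rates for classification under bounded noise, and show that a logarithm is necessary for passive learning of rich classes. Their rates suggest the exponent $1/2$ here. Their lower bound does not cover a scheduler, which chooses the states at which it pays for information.

We also borrow three general techniques. Reducing a VC class to its labelings of past data in doubling epochs appears in [12]. Analyzing weights against a prior concentrated near the truth is a form of localization [13]. Hard classes built from pairwise independent linear tests are familiar from statistical query bounds [14].

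## III. System Model and Definitions

We follow [1] and keep its numbering of the assumptions. Logarithms are natural, $\log(1/0)=\infty$, and $K\ge2$. We assume the usual measurability conditions of VC theory.

**Channel States and Capacity Regions:** There are $n$ users. In slot $t$ the scheduler observes $x_t=(\mathbf q_t,\mathbf u_t)$. The channel state $\mathbf q_t$ has a fixed unknown distribution on a space $\mathcal P$. The direction $\mathbf u_t$ is uniform on a known set $\mathcal U$ of $D$ unit vectors in $\mathbb R^n_+$. All these variables are independent.

An unknown function $\mathcal I:\mathcal P\to[K]$ assigns states to classes. Let $\mathcal B^+$ be the nonnegative part of the ball of radius $C$. Class $k$ has an unknown capacity region $\mathcal C_k\subseteq\mathcal B^+$, a convex polytope that is closed under decreasing coordinates. The boundary rate is

$$c^*(\mathbf q,\mathbf u)=\max\{c:\ c\mathbf u\in\mathcal C_{\mathcal I(\mathbf q)}\}.$$

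**Assumption 1** (Class Probabilities)**.** *Every class has probability greater than $\beta>0$.*

**Assumption 2** (Separability)**.** *For $i\ne j$, the symmetric difference of $\mathcal C_i$ and $\mathcal C_j$ fills at least a fraction $\lambda>0$ of the volume of $\mathcal B^+$.*

**Feedback and Reward:** The scheduler picks $\mathbf r_t\in\mathbb R^n_+$ and receives a bit $Y_t$. If $\mathbf r_t\in\mathcal B^+$, this bit is $\mathbb 1\{\mathbf r_t\in\mathcal C_{\mathcal I(\mathbf q_t)}\}$, flipped independently with probability $\rho(\mathbf q_t,\mathbf r_t)$. Otherwise $Y_t=0$. The reward is $|\mathbf r_t|Y_t$ if $\mathbf r_t$ is a multiple of $\mathbf u_t$, and zero otherwise. Its mean given $x_t$ and $\mathbf r_t$ is written $\mu(x_t,\mathbf r_t)$.

**Assumption 3** (Noise Rate)**.** *We have $\rho(\mathbf q,\mathbf r)\le\rho<1/2$. Moreover, $\rho(\mathbf q,c\mathbf u)\le\rho(\mathbf q,c^*\mathbf u)$ whenever $c\le c^*=c^*(\mathbf q,\mathbf u)$.*

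The second condition is stated in words after Assumption 3 of [1], and is used there in the step following Eq. (16). Some such condition is necessary: if the noise is $0$ on the boundary and $1/10$ elsewhere, a continuously distributed boundary forces linear regret. In addition, [1] requires that $\rho<1/8$ and that the noise depend on $\mathbf q$ only through its class. We do not need these restrictions, but our lower-bound instances satisfy them.

**Assumption 4** (Maxima of Rate Function)**.** *For each $x=(\mathbf q,\mathbf u)$, the function $c\mapsto\mu(x,c\mathbf u)$ is maximized at $c^*(x)$.*

**Class of Experts:** The scheduler knows a family $\hat\Pi$ of functions $\mathcal P\to\{0,1\}$.

**Assumption 5** (Classifying Functions)**.** *The family $\hat\Pi$ has VC dimension at most $V$, and contains $\mathbb 1\{\mathcal I(\cdot)\in\kappa\}$ for every nonempty proper subset $\kappa$ of $[K]$.*

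Under Assumptions 1 and 5, a set containing one state from each of the first $K-1$ classes is shattered. Hence $K\le V+1$.

**Definition of Regret:** As in [1, Eq. (4)],

$$R(T)=\sum_{t=1}^T\big[\mu(x_t,c^*(x_t)\mathbf u_t)-\mu(x_t,\mathbf r_t)\big].$$

Each term lies in $[0,C]$. By Assumption 3, scheduling $c\mathbf u_t$ with $c\le c^*(x_t)$ costs at most $c^*(x_t)-c$.

Put $\rho_0=\max\{\rho,1/8\}$. Constants hidden in $\lesssim$ and $\mathcal O(\cdot)$ below depend only on $\rho_0$, so they are absolute in the range $\rho<1/8$ of [1].

## IV. Algorithm

The policy knows $K$, $V$, $\beta$, $\rho$ and a confidence level $\delta\in(0,1/e]$. Write $\ell=\log(1/\delta)$. For $0<s<1/2$ define

$$b(s)=\sqrt{s/(1-s)},\qquad g(s)=1-2\sqrt{s(1-s)}.$$

For $N=1,2,4,\dots$, *epoch $N$* consists of slots $N+1,\dots,2N$. Its parameters are

$$\Lambda=V\log(2N)+\ell,\qquad A=\frac{4D}{\beta}\log(NKD),\qquad n_0=\Big\lceil\frac{8A\log(KD)}{g(\rho_0)}\Big\rceil .$$

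The epoch is *active* if $N\ge\Lambda$ and $N>n_0$. In slot 1 and in inactive epochs the policy schedules arbitrarily. In an active epoch it sets

$$\bar\rho=\max\Big\{\rho,\ \tfrac18(\Lambda/N)^{1/4}\Big\},\quad J=\log\frac1{\bar\rho},\quad B=\frac\Lambda J+\ell,\quad \eta=\frac{b(\bar\rho)}2,\quad \varepsilon=\frac1{10}\sqrt{\frac BN}.$$

Then $\rho\le\bar\rho\le\rho_0$ and $B\le2.5\Lambda$. In particular $\varepsilon\le0.16(\Lambda/N)^{1/8}$, so

$$\varepsilon\le\tfrac12\sqrt{\bar\rho}\le\eta\le\min\{\sqrt{\bar\rho},\tfrac12\}.\tag{2}$$

Algorithm 1 summarizes an active epoch. The subsections below define its terms.

**Algorithm 1** Quantile scheduling in an active epoch $N$

1. Build the candidate maps $\mathcal F$ from $\mathbf q_1,\dots,\mathbf q_N$, and give each weight 1. *(Initialization)*
2. In each of the first $n_0$ slots, compute $m=m_{1/2}(x)$. Test level $m$ or level $m+1$, with equal probability, using parameter $\rho_0$. *(Warm-up)*
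3. In each remaining slot, compute $m=m_\eta(x)$ and do one of the following. *(Scheduling)*
   - With probability $\varepsilon$, test level $m+1$ using parameter $\bar\rho$.
   - With probability $\eta$, test level $m$ using parameter $\bar\rho$.
   - Otherwise, schedule level $m$ and leave the weights unchanged.

### A. Initialization

Let $\mathcal H$ be the set of maps $h:\mathcal P\to[K]$ such that $\mathbb 1\{h(\cdot)\in\kappa\}\in\hat\Pi$ for every nonempty proper $\kappa\subset[K]$. Assumption 5 says that $\mathcal I\in\mathcal H$.

Choose one member of $\mathcal H$ for each labeling that $\mathcal H$ induces on $\mathbf q_1,\dots,\mathbf q_N$. Keep those that use every label at least $\beta N/2$ times, and call the resulting set $\mathcal H_N$. If it is empty, schedule arbitrarily for the whole epoch.

*Level* $j\in\{0,\dots,N\}$ stands for the rate $(jC/N)\mathbf u$. A *candidate map* is a pair $f=(h,\theta)$, where $h\in\mathcal H_N$ and $\theta:[K]\times\mathcal U\to\{0,\dots,N\}$. It proposes the level $f(\mathbf q,\mathbf u)=\theta(h(\mathbf q),\mathbf u)$. Let $\mathcal F$ be the set of all such pairs.

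The true map is $f^*(x)=\lfloor Nc^*(x)/C\rfloor$. It has the form $\theta^*(\mathcal I(\mathbf q),\mathbf u)$, but need not belong to $\mathcal F$. Level $j$ is feasible exactly when $j\le f^*(x)$. Define

$$\mathrm{err}(f)=\mathbb P_x\big(f(x)\ne f^*(x)\big),\qquad \widehat{\mathrm{err}}(f)=\frac1{ND}\sum_{t\le N}\sum_{\mathbf u\in\mathcal U}\mathbb 1\{f(\mathbf q_t,\mathbf u)\ne f^*(\mathbf q_t,\mathbf u)\}.$$

In the following lemmas the epoch is active and $y\ge1$ is arbitrary.

**Lemma 1.** *We have $|\mathcal H_N|\le e^{\mathcal O(\Lambda)}$. For a deterministic $\xi\lesssim y\Lambda/N$, the following hold with probability at least $1-2\delta^y-Ke^{-\beta N/8}$:*

*(a) some $\tilde h\in\mathcal H_N$ satisfies $\mathbb P_{\mathbf q}(\tilde h(\mathbf q)\ne\mathcal I(\mathbf q))\le\xi$;*

*(b) every $f\in\mathcal F$ satisfies $\widehat{\mathrm{err}}(f)\le2\,\mathrm{err}(f)+\xi$.*

Each partition comes with $(N+1)^{KD}$ tables, but few of them are accurate.

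**Lemma 2.** $\sum_{f\in\mathcal F}\exp(-A\,\widehat{\mathrm{err}}(f))\le e\,|\mathcal H_N|$.

### B. Warm-up

To *test level $j$ using parameter $s$*, schedule that level, observe $Y$, and multiply by $b(s)$ the weight of every $f$ with $\mathbb 1\{j\le f(x)\}\ne Y$. A test of level $N+1$ schedules arbitrarily and changes no weight.

Let $\nu$ be the distribution on $\mathcal F$ proportional to the current weights. For $\alpha\in(0,1)$ define

$$m_\alpha(x)=\max\{j:\ \nu(f(x)\ge j)\ge\alpha\}.$$

With $m=m_\alpha(x)$ we have

$$\nu(f(x)\ge m)\ge\alpha,\qquad \nu(f(x)\le m)>1-\alpha.\tag{3}$$

Let $w_t(f)$ be the weight of $f$ after $t$ slots of the epoch, and let $w_t(f^*)$ be the weight that the same rule would give $f^*$. Our analysis tracks

$$W_t=\sum_{f\in\mathcal F}\frac{w_t(f)}{w_t(f^*)}.$$

Initially $\log W_0=\log|\mathcal H_N|+KD\log(N+1)$. The warm-up removes the second term.

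**Lemma 3.** *Fix a sample satisfying (a) and (b) of Lemma 1. With conditional probability at least $1-2\delta^y$, we have $\log W_{n_0}\lesssim y\Lambda$.*

### C. Scheduling

If $m$ is too high, a test of level $m$ contradicts at least a fraction $\eta$ of the weight. If $m$ is too low, a test of level $m+1$ contradicts more than a fraction $1-\eta$. Tests of level $m+1$ usually lose the packet when $m$ is correct, so they must be rare. Taking $\eta$ small when the noise is small makes each of them more informative.

**Lemma 4.** *With probability at least $1-8\delta^y-Ke^{-\beta N/8}$, the regret in the epoch is at most $Cn_0+\mathcal O(Cy\sqrt{NB})$.*

**Remark 1.** *For fixed $h$, the weights factor over the $KD$ entries of $\theta$. It therefore suffices to store $|\mathcal H_N|KD(N+1)$ numbers, where $|\mathcal H_N|\le(NK^2)^{2V}$. Given $\mathcal H_N$, the running time is polynomial for fixed $V$. Unlike the policy of [1], ours is not a reduction to empirical risk minimization.*

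## V. Regret Bound

Define

$$\psi(V,T)=\begin{cases}1+\dfrac{\log T}{\log(1/\rho)},&T\ge V^2,\\[2mm] \log T,&T<V^2.\end{cases}$$

**Theorem 1.** *Let $T\ge2$.*

*(a) Under Assumptions 1 and 3–5, with probability at least $1-\delta$, the policy of Section IV satisfies*

$$R(T)\lesssim C\left[\sqrt{T\Big(V\psi(V,T)+\log\frac1\delta\Big)}+\frac D\beta\log^3\frac D\beta+\frac1\beta\log\frac1\delta\right].$$

*(b) Suppose only Assumptions 3–5 hold. Run the policy with $V'=V+KD$ in place of $V$, with $n_0=0$, and without discarding any labeling. Then, with probability at least $1-\delta$,*

$$R(T)\lesssim C\sqrt{T\Big(V'\psi(V',T)+\log\frac1\delta\Big)}.$$

*With $\delta=1/e$, both bounds also hold for $\mathbb E R(T)$.*

The proof is in Appendix D.

**Discussion:** Since $\psi\lesssim\log T$, the leading term in (a) is always $\mathcal O(C\sqrt{T(V\log T+\log(1/\delta))})$. In the detailed form of (1), given as [1, Theorem 2], the quantity $D/\beta$ multiplies $T^{2/3}\log(T/\delta)$. Here it is a one-time cost, and the dependence on $\lambda$ is gone. If $\rho\le T^{-a}$ for a fixed $a>0$ and $T\ge V^2$, then $\psi\le1+1/a$, which gives the $\sqrt T$ rate sought in [1].

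## VI. Lower Bounds

The results of this section hold for all randomized policies, including those that know $T$ and those that schedule outside the requested direction. We take $\mathcal P$ to be infinite and $\rho\in[0,1/8)$. All instances have constant noise $\rho(\mathbf q,\mathbf r)=\rho$.

**Theorem 2.** *There are absolute constants $c_1\ge1$ and $c_2>0$ with the following property. Let $V\ge\max\{2K,18\}$, and let $n$ and $\mathcal U$ be arbitrary. There is a family $\hat\Pi$ of VC dimension at most $V$ such that, for every $T\ge c_1V$ and every policy, some instance satisfying Assumptions 1–5 with $\beta=1/(3K)$ and $\lambda=1/(4K)$ has*

$$R(T)\ge c_2\,C\sqrt{VT\Big(1+\frac{\log(T/V)}{\log(1/\rho)}\Big)}$$

*with probability at least $1/2$. This holds even if the policy knows the capacity regions and the channel-state distribution.*

**Theorem 3.** *For all $K$ and $D$, there are a set of $D$ directions for $n=D+1$ users, a family $\hat\Pi$ of VC dimension at most $K$, and a number $\lambda>0$ with the following property. For every $T$ and every policy, some instance satisfying Assumptions 1–5 with $\beta=1/(3K)$ has $\mathbb ER(T)\ge C\min\{T,KD\}/80$.*

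Let $R^*(T)$ be the optimal worst-case expected regret under Assumptions 1 and 3–5 with $\beta=1/(3K)$, maximized over $n$, over sets of $D$ directions, and over families of VC dimension at most $V$.

**Corollary 1.** *Let $V\ge\max\{2K,18\}$ and $\rho<1/8$. If $T\ge\max\{c_1V^2,(KD)^3\}$, then, with absolute constants,*

$$R^*(T)=\Theta\left(C\sqrt{VT\Big(1+\frac{\log T}{\log(1/\rho)}\Big)}\right).$$

*For every $T\ge c_1V$, the value $R^*(T)$ is within a factor $\mathcal O(\log^3T)$ of $C\min\{T,\sqrt{VT}+KD\}$.*

*Proof.* In the first range, $KD\log^3(KD)\lesssim\sqrt T$ and $\log(T/V)\ge\frac12\log T$, so Theorems 1 and 2 match. The second claim follows from Theorems 1–3 and $R(T)\le CT$. □

# Supplementary Material

## Appendix A: Initialization Phase

We use two published results.

*Natarajan's lemma* [15, Lemma 29.4]. A class of $[K]$-valued maps *N-shatters* points $z_1,\dots,z_v$ if each $z_i$ has a pair of distinct labels such that the class realizes all $2^v$ selections from these pairs. If no more than $v$ points can be N-shattered, the class induces at most $(MK^2)^v$ labelings on any $M$ points.

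*Relative deviation bounds* [16, Theorem 5.1]. Let a family of sets have at most $G$ traces on any $2N$ points. Let $P_N$ be the empirical measure of $N$ independent draws from $P$. For $\zeta\in(0,1)$, put $\xi=4\log(4G/\zeta)/N$. With probability at least $1-2\zeta$, every set $S$ in the family satisfies

$$P(S)-P_N(S)\le\sqrt{\xi P(S)},\qquad P_N(S)-P(S)\le\sqrt{\xi P_N(S)}.$$

By the arithmetic–geometric mean inequality, these imply

$$P(S)\le2P_N(S)+\xi,\qquad P_N(S)\le2P(S)+\xi.\tag{4}$$

*Proof of Lemma 1.* Suppose that $\mathcal H$ N-shatters $v\ge1$ points. A uniformly random $\kappa\subseteq[K]$ separates each label pair with probability $1/2$. Hence some $\kappa$, necessarily nonempty and proper, separates at least $v/2$ of the pairs. The functions $\mathbb 1\{h(\cdot)\in\kappa\}\in\hat\Pi$ shatter the corresponding points, so $v\le2V$. Thus $\mathcal H$ induces at most $(MK^2)^{2V}$ labelings on $M$ points.

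In an active epoch $N\ge2$, so $N\ge\Lambda\ge V+1\ge K$. This gives $|\mathcal H_N|\le e^{\mathcal O(\Lambda)}$.

Now consider the sets

$$\{\mathbf q:\ \phi(h(\mathbf q))\ne\phi'(\mathcal I(\mathbf q))\},\qquad h\in\mathcal H,\quad \phi,\phi':[K]\to\mathbb Z.$$

Only equalities among the values of $\phi$ and $\phi'$ matter, so we may take these values in $[2K]$. The family therefore has at most $G=(2K)^{2K}(2NK^2)^{2V}$ traces on $2N$ points, and $\log G\lesssim V\log(2N)$. Apply (4) with $\zeta=\delta^y$, which gives $\xi\lesssim y\Lambda/N$.

By the Chernoff bound, every class occurs at least $\beta N/2$ times in the sample, except with probability $Ke^{-\beta N/8}$. In that case the representative $\tilde h$ of the labeling induced by $\mathcal I$ is kept. The set $\{\tilde h\ne\mathcal I\}$ belongs to the family and has empirical measure zero, so (4) gives (a).

For (b), take $\phi=\theta(\cdot,\mathbf u)$ and $\phi'=\theta^*(\cdot,\mathbf u)$ in the second inequality of (4), and average over $\mathbf u$. □

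*Proof of Lemma 2.* Fix $h\in\mathcal H_N$. The quantity $\widehat{\mathrm{err}}(h,\theta)$ is a sum of $KD$ terms, and the term indexed by $(k,\mathbf u)$ depends only on $\theta(k,\mathbf u)$.

At least $\beta N/2$ sample points have $h(\mathbf q_t)=k$. At most one level agrees with $f^*(\mathbf q_t,\mathbf u)$ on more than half of them. Every other level makes the $(k,\mathbf u)$ term at least $\beta/(4D)$. Therefore

$$\sum_\theta e^{-A\widehat{\mathrm{err}}(h,\theta)}\le\big(1+Ne^{-A\beta/(4D)}\big)^{KD}=\Big(1+\frac1{KD}\Big)^{KD}\le e.$$

Summing over $h$ proves the lemma. □

## Appendix B: Warm-up Phase

In this appendix and the next, we condition on the first $N$ slots and assume (a) and (b) of Lemma 1. Time is counted from the start of the epoch, and $\mathbb E_t$ denotes expectation given its first $t$ slots.

**Lemma 5.** *Each ratio $w_t(f)/w_t(f^*)$ is a supermartingale. Further, condition on the past, on the current observation $x$, and on a decision to test level $j$ using a parameter $s\ge\rho$. Let*

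$$a_j=\nu\big(\mathbb 1\{j\le f(x)\}\ne\mathbb 1\{j\le f^*(x)\}\big).$$

*Then the conditional mean of $W_{t+1}/W_t$ is at most $1-g(s)a_j$.*

*Proof.* If $f$ and $f^*$ agree about level $j$, or if no test is made, the ratio does not change. Otherwise it is multiplied by $1/b(s)$ when the notification is flipped, and by $b(s)$ when it is not. The mean multiplier increases with the flip probability, which is at most $s$. It is therefore at most $(1-s)b(s)+s/b(s)=1-g(s)$. Averaging under $\nu$ gives the second claim. □

*Proof of Lemma 3.* Let $\nu_t$ be the weight distribution after $t$ slots, and put $e_t=\sum_f\nu_t(f)\,\mathrm{err}(f)$.

*Step 1: a large error makes $W_t$ fall.* Fix $x$, and let $m=m_{1/2}(x)$. If $m=f^*(x)$, then $a_m+a_{m+1}=\nu_t(f(x)\ne f^*(x))$. If $m>f^*(x)$, then $a_m\ge1/2$ by (3). If $m<f^*(x)$, then $a_{m+1}>1/2$ by (3). In every case

$$\tfrac12(a_m+a_{m+1})\ge\tfrac14\,\nu_t(f(x)\ne f^*(x)).$$

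Averaging Lemma 5 over $x$ gives, for $t<n_0$,

$$\mathbb E_tW_{t+1}\le W_t\exp(-g(\rho_0)e_t/4).\tag{5}$$

*Step 2: a large $W_t$ forces a large error.* The process

$$S_t=\sum_f e^{-A\widehat{\mathrm{err}}(f)}\frac{w_t(f)}{w_t(f^*)}$$

is a nonnegative supermartingale, and $S_0\le e|\mathcal H_N|$ by Lemma 2. Let $\mathcal E_t$ be the event that $S_\tau\le e|\mathcal H_N|\delta^{-y}$ for all $\tau\le t$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\mathcal E_{n_0})\ge1-\delta^y$.

By Jensen's inequality and Lemma 1(b),

$$S_t=W_t\sum_f\nu_t(f)e^{-A\widehat{\mathrm{err}}(f)}\ge W_t\,e^{-2Ae_t-A\xi}.$$

Put $\Gamma=\log(e|\mathcal H_N|)+y\ell+A\xi$ and $Z_t=e^{-\Gamma}W_t$. Since $A\le n_0<N$, we have $\Gamma\lesssim y\Lambda$. On $\mathcal E_t$,

$$\log Z_t\le2Ae_t.\tag{6}$$

*Step 3: contraction.* Let $\gamma=g(\rho_0)/(8A)\in(0,1)$. By (5) and (6), $\mathbb E_tZ_{t+1}\le Z_t^{1-\gamma}$ on $\mathcal E_t$. Put $z_t=\mathbb E[Z_t\mathbb 1_{\mathcal E_t}]$. Since $\mathcal E_{t+1}\subseteq\mathcal E_t$, Jensen's inequality gives $z_{t+1}\le z_t^{1-\gamma}$.

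We have $z_0\le(N+1)^{KD}$, and the choice of $n_0$ gives $(1-\gamma)^{n_0}\le1/(KD)$. Hence $z_{n_0}\le N+1$. By Markov's inequality, with probability at least $1-2\delta^y$,

$$\log W_{n_0}\le\Gamma+\log(N+1)+y\ell\lesssim y\Lambda.\qquad\square$$

## Appendix C: Scheduling Phase

*Proof of Lemma 4.* We use Lemmas 1 and 3 and four further events, each of failure probability at most $\delta^y$.

*Step 1: $W_N$ is not too small.* Let $\tilde f=(\tilde h,\theta^*)\in\mathcal F$. Set $M_t=1/b(s)$ if slot $t$ makes a test using parameter $s$ at a state where $\tilde h\ne\mathcal I$. Set $M_t=1$ otherwise. Then

$$W_N\ge w_N(\tilde f)/w_N(f^*)\ge\prod_{t\le N}M_t^{-1}.$$

During the warm-up, $\mathbb E_{t-1}M_t\le1+\xi/b(\rho_0)\le1+3\xi$. Afterwards, a test is made with probability $\varepsilon+\eta\le b(\bar\rho)$, independently of the state, so $\mathbb E_{t-1}M_t\le1+\xi$. By Markov's inequality, with probability at least $1-\delta^y$,

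$$-\log W_N\le3N\xi+y\ell\lesssim y\Lambda.\tag{7}$$

*Step 2: wrong quantiles make $W_t$ fall.* Among slots $n_0+1,\dots,t$, let $O_t$ count those with $m>f^*(x)$, and let $U_t$ count those with $m<f^*(x)$. Let $U'_t$ count the slots of the second kind in which level $m+1$ is tested.

Write $g=g(\bar\rho)\ge g(\rho_0)$ and $J'=-\log(1-(1-\eta)g)$. We claim that

$$W_t\exp\big(g\eta^2O_t+J'U'_t\big),\qquad t\ge n_0,$$

is a supermartingale. Condition on the past and on $x$, and use Lemma 5 with (3).

- If $m>f^*(x)$, level $m$ is tested with probability $\eta$, and $a_m\ge\eta$. The mean of $W_{t+1}/W_t$ is at most $1-g\eta^2\le e^{-g\eta^2}$.
- If $m<f^*(x)$ and level $m+1$ is tested, then $a_{m+1}>1-\eta$. Given this decision, the mean is at most $e^{-J'}$.
- In all other cases the mean is at most 1, and neither $O_t$ nor $U'_t$ changes.

This proves the claim. By Markov's inequality, Lemma 3 and (7), outside a further event of probability $\delta^y$,

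$$g\eta^2O_N+J'U'_N\le\log W_{n_0}-\log W_N+y\ell\lesssim y\Lambda.\tag{8}$$

*Step 3: slots in which $m$ is too high.* By (2) and (8), $O_N\lesssim y\Lambda/\bar\rho$. The definition of $\bar\rho$ gives $\sqrt{\Lambda/N}\le64\bar\rho^2$, and $\bar\rho\sqrt J\le1$. Hence

$$O_N\lesssim y\bar\rho\sqrt{N\Lambda}\le y\sqrt{N\Lambda/J}\le y\sqrt{NB}.$$

*Step 4: slots in which $m$ is too low.* By (2), $e^{-J'}\le(1-g)+\eta\le3\sqrt{\bar\rho}$, so $J\le2J'+2\log3$. Also $J'\ge(1-\eta)g\ge g(\rho_0)/2$. Therefore $J\lesssim J'$, and (8) gives $U'_N\lesssim y\Lambda/J$.

Each slot counted by $U_t$ is counted by $U'_t$ with conditional probability $\varepsilon$. Since $1-\varepsilon(1-1/e)\le e^{-\varepsilon/2}$, the process $\exp(\varepsilon U_t/2-U'_t)$ is a supermartingale. Outside a further event of probability $\delta^y$,

$$U_N\le\frac2\varepsilon(U'_N+y\ell)\lesssim\frac{yB}\varepsilon\lesssim y\sqrt{NB}.$$

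*Step 5: the remaining slots.* The number $X$ of tests of level $m+1$ after the warm-up satisfies $\mathbb Ee^X\le e^{2N\varepsilon}$. Outside a further event of probability $\delta^y$, we thus have $X\le2N\varepsilon+y\ell\lesssim y\sqrt{NB}$, because $\ell\le\min\{N,B\}$.

Every slot after the warm-up that is not counted by $O_N$, $U_N$ or $X$ schedules level $f^*(x)$, and so costs at most $C/N$. The regret in the epoch is therefore at most $C(n_0+O_N+U_N+X+1)$. □

## Appendix D: Combining the Epochs

*Proof of Theorem 1.* Take $C=1$. Regret terms are nonnegative, so it suffices to bound the regret of all complete epochs with $N<T$. Number them $i=0,1,\dots$ from the last to the first, so that $2^{-i-1}T\le N<2^{-i}T$. Write $\psi=\psi(V,T)$ and $E=D/\beta$. Note that $E\ge KD\ge2$.

*Warm-ups and short epochs.* The warm-ups and the epochs with $N\le n_0$ together cost at most

$$\sum_Nn_0\lesssim E\log E\cdot\log T\cdot\log(TE).$$

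This is $\mathcal O(E\log^3E)$ if $T\le E^4$. Otherwise it is $\mathcal O(T^{1/4}\log^3T)=\mathcal O(\sqrt T)$.

The epochs with $N<\Lambda$ cost at most $2\min\{T,V\log(2T)+\ell\}$. This is always $\mathcal O(\sqrt{T(V\log T+\ell)})$, and it is $\mathcal O(\sqrt{T(V+\ell)})$ when $T\ge V^2$.

Let $N_1=(16/\beta)\log(4K/\delta)$. The epochs with $N<N_1$ cost at most $2N_1\lesssim E\log E+\ell/\beta$.

*The other epochs.* Apply Lemma 4 to epoch $i$ with $y=5+i$. For $N\ge N_1$ we have $Ke^{-\beta N/8}\le\frac\delta4e^{-\beta N/16}$. The total failure probability is therefore at most

$$8\sum_{i\ge0}\delta^{5+i}+\frac\delta4\sum_{j\ge0}e^{-2^j}<\delta.$$

We claim that in epoch $i$,

$$B\lesssim(1+i)(V\psi+\ell).\tag{9}$$

For $T<V^2$ this follows from $B\le2.5\Lambda$. For $T\ge V^2$, the definition of $\bar\rho$ gives

$$B\lesssim\ell+\frac{V\log T}{\log(1/\rho)}+\frac{V\log(2T)}{\log(eN/\Lambda)}.$$

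It remains to bound the last term, whose denominator is at least 1.

- If $\ell\ge V\log(2T)$, the term is at most $\ell$.
- If $N<T^{3/4}$, then $\log(2T)\lesssim1+i$, so the term is $\mathcal O((1+i)V)$.
- Otherwise $N/\Lambda\ge T^{1/4}/(2\log(2T))$. The denominator is then at least a constant multiple of $\log(2T)$, so the term is $\mathcal O(V)$.

This proves (9). Apart from their warm-ups, these epochs cost at most a constant times

$$\sum_{i\ge0}(5+i)^{3/2}\,2^{-i/2}\sqrt{T(V\psi+\ell)}\lesssim\sqrt{T(V\psi+\ell)}.$$

This proves (a).

*Part (b).* We have $K\le V'$, so the counting in Lemma 1 applies with $V'$ in place of $V$. No labeling is discarded, so that lemma holds without Assumption 1 and without the term $Ke^{-\beta N/8}$. Also $\log W_0=\log|\mathcal F|\lesssim\Lambda$, which replaces Lemmas 2 and 3. Appendix C and the summation above then apply with $n_0=N_1=0$.

*Expectations.* Take $\delta=1/e$. The regret of an epoch is at most $N$. Integrating Lemma 4 over $y$ therefore bounds its mean in an active epoch by

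$$n_0+\mathcal O(\sqrt{NB})+NKe^{-\beta N/8}.$$

The last term sums to $\mathcal O(1/\beta)$ over dyadic $N\ge N_1$, and is absent in part (b). The other terms are summed as before. □

## Appendix E: Lower Bounds

*Proof of Theorem 2.* Take $C=1$. We hide a small set of states with a large capacity region among states with a small one.

*Step 1: the regions.* Choose a finite subset of $\mathcal B^+$ that contains $\mathcal U$, is closed under setting coordinates to zero, and is dense enough that its convex hull $\mathcal C$ fills at least half of $\mathcal B^+$. This polytope is closed under decreasing coordinates, and its boundary rate is 1 in every direction of $\mathcal U$.

Put $\mathcal C_k=\alpha_k\mathcal C$, where $\alpha_1=1/2$, $\alpha_K=1$, and the numbers $\alpha_k^n$ are equally spaced. Assumption 2 holds because $(1-2^{-n})/(2(K-1))\ge1/(4K)$. Assumption 3 holds because the noise is constant. Assumption 4 holds because $(1-\rho)/2>\rho$.

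*Step 2: the experts.* Let $v=\lfloor(V-K-1)/2\rfloor$, so that $v\ge4$ and $V/8\le v\le V$. Choose distinct states $z_1,\dots,z_K$, and let $\mathcal P'$ be the rest of $\mathcal P$. Inside $\mathcal P'$ choose disjoint copies $\mathcal X_p$ of $\mathbb F_p^v\times\mathbb F_p$, one for each prime $p$. For $s\in\mathbb F_p^v$ define

$$H_s=\{(a,a')\in\mathcal X_p:\ a'=\langle a,s\rangle\}.$$

Let $\mathcal G$ consist of the empty set and all the sets $H_s$, over all primes.

The family $\mathcal G$ has VC dimension at most $v$. Indeed, a shattered set of $v+1$ points would lie in some $H_s$. The $a$-part of one point is a linear combination of the $a$-parts of the others. Every member of $\mathcal G$ containing the other $v$ points then contains this point too, a contradiction.

By Sauer's lemma, $\mathcal G$ has at most $\sum_{i\le v}\binom{2v+2}{i}<2^{2v+1}$ traces on $2v+2$ points. Adding complements in $\mathcal P'$ therefore gives a family of VC dimension at most $2v+1$. Let $\hat\Pi$ consist of the indicators of the sets $Z\cup G$ and $Z\cup(\mathcal P'\setminus G)$, where $Z\subseteq\{z_1,\dots,z_K\}$ and $G\in\mathcal G$. Its VC dimension is at most $K+2v+1\le V$.

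*Step 3: the instances.* Put $\tau=T/v\ge c_1$ and $\chi=1+\log\tau/\log(1/\rho)$, so that $1\le\chi\le1+\log\tau$. By Bertrand's postulate there is a prime $p$ with

$$\sqrt{\tau/\chi}\le p\le2\sqrt{\tau/\chi}.$$

Choose $c_1$ large enough that $\sqrt{\tau/\chi}\ge\max\{128,\tau^{1/3}\}$. Set

$$m=\lceil v\chi/32\rceil,\qquad M=\lfloor pm/16\rfloor.$$

Give each $z_k$ probability $1/(2K)$, and spread the remaining mass $1/2$ uniformly over $\mathcal X_p$. In instance $s\in\mathbb F_p^v$, the state $z_k$ has class $k$, the states in $H_s$ have class $K$, and all other states have class 1. Assumptions 1 and 5 hold. Write $\mathbb P_s$ for the law of the interaction, and $\bar{\mathbb P}$ for the joint law when $s$ is uniform.

Call a slot a *probe* if $\mathbf q_t\in\mathcal X_p$ and $\mathbf r_t\notin\mathcal C_1$. A probe is a *hit* if $\mathbf q_t\in H_s$, and a *miss* otherwise. A miss costs at least $(1-\rho)/2-\rho\ge1/4$. A slot with $\mathbf q_t\in H_s$ that is not a probe costs at least $(1-\rho)/2\ge1/4$.

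Generate the feedback as follows. Each probe draws a bit, which is Bernoulli$(1-\rho)$ for a hit and Bernoulli$(\rho)$ for a miss. This bit is the notification if $\mathbf r_t\in\mathcal C_K$. In every other case, including slots that are not probes, the law of the notification does not depend on $s$. We include the probe bits in the history.

*Step 4: likelihood ratios.* Let $\sigma=\max\{\rho,1/p\}$. Let $\mathbb Q$ be the law obtained by making every probe bit Bernoulli$(\sigma)$. Let $L_{s,t}$ be the likelihood ratio of $\mathbb P_s$ to $\mathbb Q$ over the first $t$ slots. A hit multiplies it by at most $1/\sigma$. A miss multiplies it by at most $(1-1/p)^{-1}\le e^{2/p}$. Other slots leave it unchanged.

Call slot $t$ *early for $s$* if it is preceded by fewer than $M$ probes and fewer than $m$ hits on $H_s$. For such a slot,

$$L_{s,t-1}\le\sigma^{-(m-1)}e^{m/8}\le2\sigma^{-2(m-1)}\le2p^{v/4}.$$

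The last inequality uses $m-1\le v\chi/32$ and $\chi\log(1/\sigma)\le\log p+\log\tau\le4\log p$. Since $v\ge4$, the numbers

$$\omega_{s,t}=p^{-v}L_{s,t-1}\,\mathbb 1\{t\text{ is early for }s\}$$

satisfy $\omega_{s,t}\le2p^{-3}$. They are determined by the first $t-1$ slots.

*Step 5: early probes rarely hit.* Let $I_t$ indicate a probe, and put

$$\Omega_t=\sum_s\omega_{s,t},\qquad F_t=\sum_s\omega_{s,t}\mathbb 1\{\mathbf q_t\in H_s\}.$$

Given the past, the state, direction and action in slot $t$ have the same law under all our measures. Hence

$$\bar{\mathbb P}(t\text{ is an early probe})=\mathbb E_{\mathbb Q}[I_t\Omega_t],\qquad \bar{\mathbb P}(t\text{ is an early hit})=\mathbb E_{\mathbb Q}[I_tF_t].$$

For a uniform point of $\mathcal X_p$, each event $H_s$ has probability $1/p$. For $s\ne s'$, the intersection $H_s\cap H_{s'}$ has probability $1/p^2$, so these events are pairwise independent. Given the past and $\mathbf q_t\in\mathcal X_p$, the variable $F_t$ therefore has mean $\Omega_t/p$ and variance at most

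$$\frac1p\sum_s\omega_{s,t}^2\le2p^{-3}\,\frac{\Omega_t}p.$$

For real $F$ and $a>0$ we have $F\le2a+(F-a)^2/(4a)$. Apply this with $a=\Omega_t/p$, noting that $F_t=0$ when $\Omega_t=0$. Using $I_t\le\mathbb 1\{\mathbf q_t\in\mathcal X_p\}$ on the quadratic term gives

$$\mathbb E_{\mathbb Q}[I_tF_t]\le\frac2p\,\mathbb E_{\mathbb Q}[I_t\Omega_t]+\frac1{2p^3}.$$

There are at most $M$ early probes, and $T\le v\chi p^2\le32mp^2$. So the number $X$ of early hits satisfies

$$\bar{\mathbb E}X\le\frac{2M}p+\frac T{2p^3}\le\frac m8+\frac{16m}p\le\frac m4.$$

By Markov's inequality, $\bar{\mathbb P}(X<m)\ge3/4$.

*Step 6: the regret.* The number of slots with $\mathbf q_t\in H_s$ is binomial with mean $T/(2p)\ge v\sqrt{\tau\chi}/4\ge16$. By Chebyshev's inequality, it is at least $T/(4p)$ with probability at least $3/4$. Suppose that this holds and that $X<m$. Together these events have probability at least $1/2$.

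The first $M$ probes then contain fewer than $m$ hits, since otherwise the first $m$ hits would all be early. If at least $M$ probes are made, there are at least $M-m$ misses. If fewer are made, at least $T/(4p)-m$ slots with $\mathbf q_t\in H_s$ are not probes. Thus

$$R(T)\ge\tfrac14\min\{M-m,\ T/(4p)-m\}.$$

Now $M-m\ge pm/32\ge v\sqrt{\tau\chi}/1024$. Also $T/(4p)\ge v\sqrt{\tau\chi}/8$ and $m\le v\chi\le v\sqrt{\tau\chi}/128$. Hence

$$R(T)\ge\frac{v\sqrt{\tau\chi}}{4096}=\frac{\sqrt{vT\chi}}{4096}.$$

This event has $\bar{\mathbb P}$-probability at least $1/2$, so it has $\mathbb P_s$-probability at least $1/2$ for some $s$. The theorem follows from $v\ge V/8$ and $\tau\ge T/V$. □

*Proof of Theorem 3.* Take $C=1$. Fix a partition into $K$ equally likely classes, and let $\hat\Pi$ consist of the indicators of their unions. Let $\mathcal U$ be the first $D$ coordinate vectors of $\mathbb R^{D+1}$. Draw $\theta_{k,i}\in\{1/2,1\}$ independently and uniformly, and put

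$$\mathcal C_k=\Big\{\mathbf r\ge0:\ \sum_{i\le D}\frac{r_i}{\theta_{k,i}}+\frac Kk\,r_{D+1}\le1\Big\}.$$

These simplices lie in $\mathcal B^+$ and have distinct last intercepts. There are finitely many instances, so Assumption 2 holds with a common $\lambda>0$. The other assumptions hold as in the previous proof.

In a slot with class $k$ and direction $i$, say that the policy *guesses* $\theta_{k,i}=1$ if it schedules in that direction with magnitude above $1/2$. Otherwise it guesses $1/2$. As in Step 3 above, a wrong guess costs at least $1/4$.

The history before slot $t$, together with the policy's random seed, carries at most $t-1$ bits of information about $\theta$. If $t-1\le KD/2$, the conditional entropies of the $KD$ entries of $\theta$ therefore sum to at least $KD/2$ bits. The current pair $(k,i)$ is uniform and independent of $\theta$ and the history. Its entry thus has conditional entropy at least $1/2$ bit.

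By Fano's inequality, the guess is wrong with probability at least $1/10$. This applies to at least $\min\{T,KD\}/2$ slots. The expected regret averaged over $\theta$ is therefore at least $\min\{T,KD\}/80$, and some instance attains this bound. □
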